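# THE EXACT SOLVABILITY THRESHOLD FOR LIPSCHITZ EQUILIBRIUM PROBLEMS ON 0–1 SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how much quadratic regularization guarantees that an equilibrium problem on an arbitrary nonempty subset of $\{0,1\}^n$ is solvable. For bifunctions that are convex in the second variable and have an $L$-Lipschitz field of subgradients on the diagonal, the least sufficient parameter is, for every $n$,
$$\frac{L}{2n}\sum_{j=1}^n\csc\frac{(2j-1)\pi}{2n}=\frac L\pi\log n+O(L).$$
From this value on, every sequence of improving steps ends at a solution, with no monotonicity assumption. Below it, an affine strongly monotone problem can be unsolvable. Under strong monotonicity, we extend the logarithmic bound to finite unions of products of $n$ convex pieces in a Hilbert space, provided that the pieces in each factor are separated and have bounded aspect ratio.

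*Key words and phrases:* Nonconvex equilibrium problem, Uniform prox-regularity, Cyclic monotonicity, Mixed-integer games.

*2020 Mathematics Subject Classification.* Primary 90C33, 47H05; Secondary 49J52, 42A05, 91A10.

## 1. INTRODUCTION

Many equilibrium models contain yes-or-no decisions, minimum production levels or logical constraints. Their feasible sets are disconnected, and an exact equilibrium often does not exist. A standard remedy is to charge a quadratic price for moving. Given a subset $C$ of a real Hilbert space $H$, a bifunction $F:C\times C\to\mathbb R$ and $\rho\ge0$, one considers the problem

$$\text{Find }\bar x\in C\quad\text{such that}\quad F(\bar x,y)+\rho\|y-\bar x\|^2\ge0\quad\forall y\in C.\tag{GEP}$$

Bounkhel and Al-Senan [3] studied (GEP) for a uniformly $r$-prox-regular, ball compact set $C$. They took $F$ to be $\sigma$-strongly monotone and zero on the diagonal, with $F(x,\cdot)$ $\gamma$-Lipschitz and $\beta$-uniformly regular. They proved subsequential convergence of a proximal method, assuming that a solution exists and that
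$$\beta+\frac{\gamma+M}{2r}\le\rho\le\frac\sigma2,\tag{1.1}$$
where $M>0$ is a parameter of the method. Their examples of feasible sets are finite unions of disjoint convex sets.

Our starting point is that (1.1) excludes these examples. Indeed,
$$\sigma\|x-y\|^2\le -F(x,y)-F(y,x)\le2\gamma\|x-y\|,$$
so (1.1) gives $\operatorname{diam}C<2r$. The projection onto $C$ is single-valued and continuous at distance less than $r$ from $C$ [15]. Projecting segments, we see that $C$ must be connected. Two questions therefore remain for unions of convex sets. For which $\rho$ does (GEP) have a solution, and how can one be reached?

We study the following scheme. Here $C$ is a union of disjoint convex *cells*, and $A(x)$ is a subgradient of $F(x,\cdot)$ at $x$. The *cell solution* of a cell is the solution of the variational inequality for $A$ on that cell. Start from any cell solution $x_0$, and repeat:

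$$\begin{cases}\text{If }x_k\text{ solves (GEP), stop.}\\ \text{Otherwise take any }y_k\in C\text{ with }F(x_k,y_k)+\rho\|y_k-x_k\|^2<0,\\ \text{and let }x_{k+1}\text{ be the cell solution of the cell containing }y_k.\end{cases}\tag{IS}$$

For finite $C$ the cells are points and $x_{k+1}=y_k$. Our standing assumption, which is not made in [3], is that $A$ is $L$-Lipschitz. Put
$$\Lambda_n=\frac1n\sum_{j=1}^n\csc\frac{(2j-1)\pi}{2n}=\frac2\pi\log n+O(1).$$

Our main result, Theorem 3.3, states that
$$\rho=\beta+\tfrac12L\Lambda_n$$
is the exact worst-case threshold over all nonempty $C\subset\{0,1\}^n$, both for the solvability of (GEP) and for the termination of (IS). The field $A$ may be nonlinear and nonmonotone. For comparison, minimizing one linearization of $F$ over $C$ gives a solution for $\rho=\beta+L\sqrt n$. Theorem 3.5 gives a bound of order $\log n$ for strongly monotone problems on the unions of products of convex sets described in Definition 2.3. That bound depends on the aspect ratio of the pieces, but not on $\gamma$, on $r$ or on the number of cells, and it needs no compactness.

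Existence without convexity is known for bifunctions that satisfy a triangle inequality or a cyclic inequality [2, 6]. Our work consists in deriving such an inequality, with the best constant, from Lipschitz continuity alone. Later methods for (GEP), such as [10], still presuppose a solution. For mixed-integer games, proximal methods have been analyzed in the presence of a potential [8]. Contraction conditions confine best responses to a bounded region, inside which they may cycle [9, 17]. Azrieli and Shmaya [1] obtain approximate pure equilibria by independent random rounding, which needs a product feasible set and a small influence of each player on each other player. We know of no earlier determination of the threshold, or of its order, under arbitrary 0–1 constraints.

Our tools come from harmonic analysis. The logarithm is that of triangular truncation [12], and the skew-circulant matrices and trigonometric sums in our example also occur in Mathias's computation of Schur multiplier norms [14]. Proposition 3.1 follows the method of building extremal majorants by integrating over a parameter [5]. Proposition 3.4 uses the classical bound for the area of a loop by its Douglas integral [7].

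Section 2 describes the bifunctions and sets under study. In Section 3, Propositions 3.1 and 3.2 establish the sharp cyclic inequality and lead to Theorem 3.3. Proposition 3.4 is a weighted version, from which we deduce Theorem 3.5.

## 2. PRELIMINARIES

All feasible sets are nonempty. A *closed chain* is a finite sequence $x_0,\dots,x_N$ with $x_N=x_0$, which we extend periodically. Fourier coefficients of $H$-valued sequences and functions lie in the complexification of $H$.

**Definition 2.1.** Let $L>0$ and $\beta\ge0$. A bifunction $F$ is *$(L,\beta)$-regular*, with *field* $A:C\to H$ and *cost* $g:C\to\mathbb R$, if $A$ is $L$-Lipschitz and
$$F(x,y)\ge\langle A(x),y-x\rangle+g(y)-g(x)-\beta\|y-x\|^2\quad\forall x,y\in C.\tag{2.1}$$

Two cases are of particular interest.

(1) Suppose that $F(x,x)=0$, that $F(x,\cdot)$ is $\beta$-uniformly regular over $C$ in the sense of [3], and that $x\mapsto\partial^pF(x,\cdot)(x)$ has an $L$-Lipschitz selection $A$. Then (2.1), with $g=0$, is the defining inequality of uniform regularity.

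(2) Consider a game in which each cost $f_\nu$ is convex and differentiable in the variable $x^\nu$ of its own player. Let
$$F(x,y)=\sum_\nu\big(f_\nu(y^\nu,x^{-\nu})-f_\nu(x)\big).$$
If $A=(\nabla_{x^\nu}f_\nu)_\nu$ is $L$-Lipschitz on $C$, then $F$ is $(L,0)$-regular. At a solution of (GEP) in $C\subset\{0,1\}^n$, no feasible unilateral deviation gains more than $\rho$ per coordinate changed.

We call $A$ *$\mu$-strongly monotone* if $\langle A(x)-A(y),x-y\rangle\ge\mu\|x-y\|^2$ on $C$. Adding (2.1) for $(x,y)$ and $(y,x)$ shows that this holds with $\mu=\sigma-2\beta$ whenever $F$ is $\sigma$-strongly monotone.

**Definition 2.2.** A finite set $C\subset H$ is *nonobtuse of order $n$* if
$$\|x-z\|^2\le\|x-y\|^2+\|y-z\|^2\quad\forall x,y,z\in C,$$
and there is $\delta>0$ such that distinct points of $C$ are at distance at least $\delta$ and $C$ lies in a closed ball of radius $\delta\sqrt n/2$.

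For 0–1 vectors the squared distance is the Hamming distance. Hence every subset of $\{0,1\}^n$ is nonobtuse of order $n$. A finite family of 0–1 vectors with at most $k$ ones each is nonobtuse of order $4k$, in any dimension.

**Definition 2.3.** Let $H=H_1\times\dots\times H_n$ be a product of Hilbert spaces and let $q\ge1$. For each $i$, let $(K_{i,a})_{a\in J_i}$ be a finite family of nonempty closed convex subsets of $H_i$. Suppose that there is $\delta_i>0$ with
$$\delta_i\le\|u-v\|\le q\delta_i\qquad\text{whenever }u\in K_{i,a},\ v\in K_{i,b},\ a\ne b.\tag{2.2}$$
For any nonempty $Z\subset J_1\times\dots\times J_n$, the set
$$C=\bigcup_{z\in Z}K_z,\qquad K_z=K_{1,z_1}\times\dots\times K_{n,z_n},$$
is called a *disjunctive set with $n$ blocks and aspect ratio $q$*. The sets $K_z$ are its cells.

Such a set is uniformly prox-regular with $r=\frac12\min_i\delta_i$. The class contains the following sets.

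(1) Finite unions of bounded closed convex sets at positive mutual distances, with $n=1$.

(2) Arbitrary sets of vertices of a rectangular box, with $q=1$ whatever the side lengths.

(3) Sets of production plans with $x_i\in\{0\}\cup[\delta_i,q\delta_i]$, under any logical constraints on which units are active.

(4) The product of any of these with a closed convex set. This set may be unbounded, because (2.2) is vacuous for a block with one piece.

Finally, let $A$ be $L$-Lipschitz and $\mu$-strongly monotone, with $0<\mu\le L$. Then $x\mapsto P_{K_z}(x-\mu L^{-2}A(x))$ is a contraction of $K_z$, where $P_{K_z}$ is the projection. Its fixed point is the unique cell solution $x(z)\in K_z$, characterized by
$$\langle A(x(z)),y-x(z)\rangle\ge0\quad\forall y\in K_z.\tag{2.3}$$
Since $K_z$ is a product, (2.3) holds in each block separately.

## 3. MAIN RESULTS

We begin with the trigonometric polynomial that produces the exact constant. Put $\theta_j=(2j-1)\pi/n$ for $1\le j\le n$.

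**Proposition 3.1.** *There are numbers $c_0,\dots,c_{n-1}\ge0$ such that*
$$\varphi(\theta):=c_0+\sum_{m=1}^{n-1}c_m|1-e^{\mathrm im\theta}|^2\ge|1-e^{\mathrm i\theta}|\quad\forall\theta\in\mathbb R,\tag{3.1}$$
*and*
$$\frac n4c_0+\sum_{m=1}^{n-1}mc_m=\frac{\Lambda_n}2.\tag{3.2}$$

*Proof.* Write $s=|1-e^{\mathrm i\theta}|^2=2-2\cos\theta$. For $\tau>0$, define $\alpha>0$ by $\tau=2\cosh\alpha-2$, and set
$$R_\tau(\theta)=1-\frac{\tau}{\cosh n\alpha+1}\cdot\frac{\cosh n\alpha-\cos n\theta}{s+\tau}.$$
Summing a geometric progression gives
$$\frac{\cosh n\alpha-\cos n\theta}{s+\tau}=\frac{e^{(n-1)\alpha}}2\Big|\sum_{k=0}^{n-1}e^{k(\mathrm i\theta-\alpha)}\Big|^2.$$
This is a cosine polynomial of degree $n-1$ with nonnegative coefficients. Since $R_\tau(0)=2/(\cosh n\alpha+1)>0$, it follows that
$$R_\tau(\theta)=b_0(\tau)+\sum_{m=1}^{n-1}b_m(\tau)|1-e^{\mathrm im\theta}|^2$$
with continuous functions $b_m\ge0$.

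We can also write
$$R_\tau(\theta)=\frac s{s+\tau}+\frac{\tau}{s+\tau}\cdot\frac{1+\cos n\theta}{\cosh n\alpha+1}.$$
Because $s\le4$ and $\cosh n\alpha+1\ge(4+\tau)/2$, we obtain
$$\frac s{s+\tau}\le R_\tau(\theta)\le\frac8{4+\tau},\tag{3.3}$$
with equality on the left at each $\theta_j$. The upper bound shows that the numbers
$$c_m=\frac1\pi\int_0^\infty b_m(\tau)\frac{d\tau}{\sqrt\tau}$$
are finite. Now integrate the lower bound and use
$$\frac1\pi\int_0^\infty\frac s{s+\tau}\frac{d\tau}{\sqrt\tau}=\sqrt s.$$
This gives (3.1), with equality at each $\theta_j$.

For $0<|k|<n$ we have $\sum_je^{\mathrm ik\theta_j}=0$. Hence, for $1\le m\le n$,
$$\frac1n\sum_{j=1}^n\frac{|1-e^{\mathrm im\theta_j}|^2}{|1-e^{\mathrm i\theta_j}|^2}=\frac1n\sum_{j=1}^n\Big|\sum_{k=0}^{m-1}e^{\mathrm ik\theta_j}\Big|^2=m.$$
The case $m=n$ says that the average of $|1-e^{\mathrm i\theta_j}|^{-2}$ is $n/4$. Divide the equality $\varphi(\theta_j)=|1-e^{\mathrm i\theta_j}|$ by $|1-e^{\mathrm i\theta_j}|^2$ and average over $j$. Since $|1-e^{\mathrm i\theta_j}|=2\sin(\theta_j/2)$, the result is (3.2). □

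The next proposition says that $L\Lambda_nI-A$ is cyclically monotone on $C$, in the sense of [16], for every $L$-Lipschitz map $A$.

**Proposition 3.2.** *Let $C$ be nonobtuse of order $n$ and let $A:C\to H$ be $L$-Lipschitz. Then every closed chain in $C$ satisfies*
$$\sum_{k=0}^{N-1}\langle A(x_k),x_k-x_{k+1}\rangle\le\frac{L\Lambda_n}2\sum_{k=0}^{N-1}\|x_{k+1}-x_k\|^2.\tag{3.4}$$

*Proof.* Steps of length zero contribute nothing, so we may assume that there are none. Then
$$\eta:=\frac1N\sum_k\|x_{k+1}-x_k\|^2\ge\delta^2.$$
For an $N$-periodic sequence $u$ in $H$, define
$$\hat u(\theta)=\frac1N\sum_ku_ke^{-\mathrm ik\theta},\qquad E(u)=\sum_\theta\varphi(\theta)\|\hat u(\theta)\|^2,$$
where $\theta$ runs over the nonzero frequencies $2\pi l/N$, $1\le l<N$. Let $a_k=A(x_k)$. Parseval's identity, (3.1) and the Cauchy–Schwarz inequality give
$$\frac1N\sum_k\langle a_k,x_k-x_{k+1}\rangle\le\sum_\theta|1-e^{\mathrm i\theta}|\,\|\hat a(\theta)\|\,\|\hat x(\theta)\|\le\sqrt{E(a)E(x)}.\tag{3.5}$$

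By Parseval's identity again,
$$E(u)=\frac{c_0}{2N^2}\sum_{k,l}\|u_k-u_l\|^2+\sum_{m=1}^{n-1}\frac{c_m}N\sum_k\|u_{k+m}-u_k\|^2.$$
This is a combination of squared distances with nonnegative coefficients. Therefore $E(a)\le L^2E(x)$.

It remains to bound $E(x)$. The quantity $\frac1{2N^2}\sum_{k,l}\|x_k-x_l\|^2$ equals $\min_{v\in H}\frac1N\sum_k\|x_k-v\|^2$, so it is at most $n\delta^2/4\le n\eta/4$. The triangle inequality for squared distances gives
$$\frac1N\sum_k\|x_{k+m}-x_k\|^2\le m\eta.$$
By (3.2), $E(x)\le\eta\Lambda_n/2$. The right side of (3.5) is thus at most $L\eta\Lambda_n/2$, which proves (3.4). □

We can now identify the threshold.

**Theorem 3.3.** *Let $n\ge1$, $L>0$, $\beta\ge0$, and put $\rho_n=\beta+\frac12L\Lambda_n$.*

(a) *Let $C$ be nonobtuse of order $n$, for instance any subset of $\{0,1\}^n$, and let $F$ be $(L,\beta)$-regular. If $\rho\ge\rho_n$, then (GEP) has a solution, and every run of (IS) stops at one without visiting any point twice.*

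(b) *Suppose in addition that $C\subset\{0,1\}^n$ and $\rho=\rho_n+\varepsilon$ with $\varepsilon>0$. Let $x_0$ minimize $g+\langle A(x'),\cdot\rangle$ over $C$, for some $x'\in C$. Then (IS) stops after at most $Ln(1+\Lambda_n/2)/\varepsilon$ steps.*

(c) *There are a set $C\subset\{0,1\}^n$ and an affine, strongly monotone, $L$-Lipschitz map $A$ such that (GEP), with*
$$F(x,y)=\langle A(x),y-x\rangle-\beta\|y-x\|^2,$$
*has no solution for any $\rho<\rho_n$.*

*Proof.* Put $\lambda=L\Lambda_n/2$.

(a) Let $\varepsilon=\rho-\rho_n\ge0$. By (2.1), each step of (IS) satisfies
$$\langle A(x_k),x_{k+1}-x_k\rangle+g(x_{k+1})-g(x_k)+(\lambda+\varepsilon)\|x_{k+1}-x_k\|^2<0.\tag{3.6}$$
If a point were visited twice, we could sum (3.6) over the resulting closed chain. The terms in $g$ would cancel, contradicting (3.4). Since $C$ is finite, the scheme stops, and it can stop only at a solution.

(b) Suppose that $N\ge1$ steps have been made. Each has length at least $1$. Sum (3.6) over these steps and apply (3.4) to the closed chain $x_0,\dots,x_N,x_0$. This gives
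$$\varepsilon N<\langle A(x_N),x_0-x_N\rangle+g(x_0)-g(x_N)+\lambda\|x_0-x_N\|^2.$$
By the choice of $x_0$, the right side is at most
$$\langle A(x_N)-A(x'),x_0-x_N\rangle+\lambda n\le Ln+\lambda n.$$

(c) Let $S$ be the orthogonal map of $\mathbb R^n$ with $Se_k=e_{k+1}$ for $k<n$ and $Se_n=-e_1$. Its eigenvalues are the numbers $e^{\mathrm i\theta_j}$, with orthonormal eigenvectors $n^{-1/2}(e^{-\mathrm ik\theta_j})_{k=1}^n$. Define
$$B=\big((I-S)^*(I-S)\big)^{1/2},\qquad W=B^{-1}(I-S).$$
The matrix $W$ is real and orthogonal, and it commutes with $S$. Its eigenvalues have real parts $\sin(\theta_j/2)>0$, so it is strongly monotone.

Let $o=(\frac12,\dots,\frac12)$, so that $(I-S)o=e_1$. Put
$$C=\{o+S^ko:\ k\in\mathbb Z\},\qquad A(x)=LW(x-o).$$
Thus $C$ consists of the $2n$ binary strings that change value at most once. Given $x=o+S^ko$, take $y=o+S^{k+1}o\in C$. Then $y-x=-S^ke_1$ has norm $1$, and
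$$\langle A(x),y-x\rangle=-L\langle Wo,e_1\rangle=-L\langle B^{-1}e_1,e_1\rangle=-\frac Ln\sum_{j=1}^n\frac1{2\sin(\theta_j/2)}=-\lambda.$$
Hence $F(x,y)+\rho\|y-x\|^2=\rho-\rho_n<0$, and no $x\in C$ solves (GEP). □

For disjunctive sets the gaps $\delta_i$ may have very different sizes, so the shortest step is no longer a useful unit. We instead give each step a duration equal to its weighted Hamming length. The logarithm then appears as a bound on an entropy. Put
$$\Gamma_n=\frac1\pi\Big(\sqrt{\log(n+1)}+\sqrt3\Big)^2.$$

**Proposition 3.4.** *Let $Z\subset J_1\times\dots\times J_n$, let $w_1,\dots,w_n>0$, and set $d(z,z')=\sum_{i:\,z_i\ne z_i'}w_i$. Suppose that $u,v:Z\to H$ satisfy*
$$\|u(z)-u(z')\|^2\le d(z,z'),\qquad\|v(z)-v(z')\|^2\le d(z,z')\qquad\forall z,z'\in Z.$$
*For a closed chain $z^0,\dots,z^N$ in $Z$, write $u_k=u(z^k)$, $v_k=v(z^k)$ and $d_k=d(z^k,z^{k+1})$. Then*
$$\Big|\sum_{k=0}^{N-1}\Big\langle\frac{u_k+u_{k+1}}2,v_{k+1}-v_k\Big\rangle\Big|\le\Gamma_n\sum_{k=0}^{N-1}d_k.\tag{3.7}$$

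*Proof.* We may assume that all $d_k>0$. Put $T=\sum_{k=0}^{N-1}d_k$. Divide $\mathbb R$ into consecutive intervals $I_k$, $k\in\mathbb Z$, of lengths $d_k$. Let $U$ be the $T$-periodic function that passes affinely from $u_k$ to $u_{k+1}$ on $I_k$, and define $V$ in the same way.

The left side of (3.7) equals $|\int_0^T\langle U,V'\rangle\,dt|$. By Parseval's identity it is at most $\sqrt{\mathcal E(U)\mathcal E(V)}$, where
$$\mathcal E(U)=2\pi\sum_{m\in\mathbb Z}|m|\,\|\hat U_m\|^2=\frac1\pi\int_0^\infty\!\!\int_0^T\frac{\|U(t+h)-U(t)\|^2}{h^2}\,dt\,dh.$$
Here $\hat U_m$ are the Fourier coefficients of $U$, and the second equality follows from $\int_0^\infty|1-e^{\mathrm i\omega h}|^2h^{-2}dh=\pi|\omega|$. By symmetry, it suffices to prove that $\mathcal E(U)\le\Gamma_nT$.

The window $[t,t+h]$ consists of some consecutive complete intervals $I_k$ and parts of at most two others. Let $X(t,h)$ be the norm of the total increment of $U$ over the complete intervals. Let $Y(t,h)$ be the sum of the norms of its increments over the remaining parts. Then $\|U(t+h)-U(t)\|\le X+Y$.

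*Complete intervals.* Let $N_i$ be the number of steps in one period at which coordinate $i$ changes. Put $p_i=N_iw_i/T$, so that $\sum_ip_i=1$. We omit the coordinates with $N_i=0$. We have $X^2\le\sum_iw_i\chi_i$, where $\chi_i(t,h)$ is $1$ if the window contains a complete step that changes coordinate $i$, and $0$ otherwise. Each such step lasts at least $w_i$. Therefore
$$\int_0^T\chi_i(t,h)\,dt\le\min\{T,\ N_i(h-w_i)_+\}.$$
The integral of the right side against $h^{-2}dh$ is $N_i\log(1+1/p_i)$. By concavity of the logarithm,
$$\int_0^\infty\!\!\int_0^T\frac{X^2}{h^2}\,dt\,dh\le T\sum_ip_i\log\Big(1+\frac1{p_i}\Big)\le T\log(n+1).\tag{3.8}$$

*Incomplete intervals.* On $I_k$ the speed of $U$ is at most $d_k^{-1/2}$. Hence $Y^2\le2\sum\ell_k^2/d_k$, where the sum is over the intervals not contained in the window and $\ell_k$ is the length of $I_k\cap[t,t+h]$.

Fix $k$, and integrate $\ell_k^2/h^2$ over all windows in $\mathbb R$ that do not contain $I_k$. The windows with both ends in $I_k$ contribute $d_k^2/2$. Those with only the left end in $I_k$ contribute
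$$\int_0^{d_k}\ell^2\int_\ell^\infty h^{-2}\,dh\,d\ell=\frac{d_k^2}2,$$
and so do those with only the right end in $I_k$. Summing over one period, we get
$$\int_0^\infty\!\!\int_0^T\frac{Y^2}{h^2}\,dt\,dh\le3T.\tag{3.9}$$
Minkowski's inequality, (3.8) and (3.9) give $\mathcal E(U)\le\Gamma_nT$. □

**Theorem 3.5.** *Assume that:*

(1) *$C$ is a disjunctive set with $n$ blocks and aspect ratio $q$;*

(2) *$F$ is $(L,\beta)$-regular, with a cost $g$ that is constant on each cell;*

(3) *its field $A$ is $\mu$-strongly monotone, where $0<\mu\le L$;*

(4) *$\displaystyle\rho\ge\beta+\frac{L^2}{2\mu}+\frac{L^3q^2}{\mu^2}\,\Gamma_n$.*

*Then (GEP) has a solution, and every run of (IS) stops at one without visiting any cell twice. If all cells are points, then (3) can be dropped and (4) replaced by $\rho\ge\beta+L/2+Lq^2\Gamma_n$.*

*Proof.* Let $d$ be the metric of Proposition 3.4 with $w_i=\delta_i^2$, and put $\kappa=L/\mu$. Given $z,z'\in Z$, write
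$$x=x(z),\quad x'=x(z'),\quad a=A(x),\quad a'=A(x').$$

We first compare the two cell solutions. In a block $i$ with $z_i=z_i'$, adding the two inequalities (2.3) gives $\langle a_i'-a_i,x_i'-x_i\rangle\le0$. In every other block, $\|x_i'-x_i\|\le q\delta_i$. Hence
$$\mu\|x'-x\|^2\le\langle a'-a,x'-x\rangle\le L\|x'-x\|\,q\sqrt{d(z,z')}.$$
It follows that
$$\|x'-x\|\le\kappa q\sqrt{d(z,z')},\qquad\|a'-a\|\le L\kappa q\sqrt{d(z,z')}.\tag{3.10}$$

Next let $y\in K_{z'}$. Since $\langle a',y-x'\rangle\ge0$, we have
$$\begin{aligned}\langle a,y-x\rangle&\ge\langle a',x'-x\rangle+\langle a-a',y-x\rangle\\&\ge\Big\langle\frac{a+a'}2,x'-x\Big\rangle+\frac\mu2\|x'-x\|^2-L\|x'-x\|\,\|y-x\|\\&\ge\Big\langle\frac{a+a'}2,x'-x\Big\rangle-\frac{L^2}{2\mu}\|y-x\|^2.\end{aligned}\tag{3.11}$$

Suppose that (IS) passes from $x$ to $x'$ by choosing $y$. Then $g(y)=g(x')$, and $\|y-x\|^2\ge d(z,z')$ by (2.2). Combining the choice of $y$ with (2.1), (3.11) and assumption (4), we obtain
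$$\Big\langle\frac{a+a'}2,x'-x\Big\rangle+g(x')-g(x)+L\kappa^2q^2\Gamma_n\,d(z,z')<0.\tag{3.12}$$

By (3.10), Proposition 3.4 applies to
$$u(z)=\frac{A(x(z))}{L\kappa q},\qquad v(z)=\frac{x(z)}{\kappa q}.$$
It shows that the left side of (3.12) has a nonnegative sum over every closed chain in $Z$. So no cell is visited twice. Since $Z$ is finite, the scheme stops at a solution.

Finally, suppose that all cells are points. Then (3.10) holds with $\kappa$ replaced by $1$, directly by (2.2). Also $y=x'$, so the Lipschitz property gives the conclusion of (3.11) with $L/2$ in place of $L^2/(2\mu)$. The rest of the proof is unchanged. □

**Remark 3.6.**

(1) The order $\log n$ in Theorem 3.5 is optimal even for well conditioned problems. On the set of Theorem 3.3(c), take $F(x,y)=\langle(I+W)(x-o),y-x\rangle$. The assumptions hold with $q=\mu=1$, $L=2$ and $\beta=0$, and the same computation shows that solvability requires $\rho\ge(\Lambda_n+1)/2$. For sets of vertices of rectangular boxes, Theorems 3.3(c) and 3.5 together give the worst-case threshold $\beta+(\frac1\pi+o(1))L\log n$.

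(2) The dependence on $q$ and assumption (3) cannot be removed. Let $F(x,y)=\langle A(x),y-x\rangle$.

- On the $N$-th roots of unity in $\mathbb C=\mathbb R^2$, take $A(x)=(1+\mathrm i)x$. Testing $y=e^{-2\pi\mathrm i/N}x$ shows that solvability requires $\rho\ge\frac12(1+\cot(\pi/N))$, although $n=1$.
- On $\{0,1\}\times[-R,R]$, take the monotone, $1$-Lipschitz field $A(s,t)=(t,\frac12-s)$. A solution must be $(0,-R)$ or $(1,R)$, and changing $s$ then forces $\rho\ge R$.

(3) Proposition 3.2 also yields an approximate potential, by the construction in [16]. Let $\Phi(y)$ be the least value of
$$\sum_k\Big(\langle A(x_k),x_{k+1}-x_k\rangle+\tfrac12L\Lambda_n\|x_{k+1}-x_k\|^2\Big)$$
over chains from a fixed point of $C$ to $y$. It is finite by (3.4), and
$$\Phi(y)-\Phi(x)\le\langle A(x),y-x\rangle+\tfrac12L\Lambda_n\|y-x\|^2.$$
Consider a game with $n$ players and two actions each, and put $A_i(x)=f_i(1,x_{-i})-f_i(0,x_{-i})$. If $A$ is $L$-Lipschitz, then every unilateral change of cost differs from the change of $\Phi$ by at most $L\Lambda_n/2$. The game is therefore within this distance of a potential game, in the sense of [4].

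(4) On the whole cube $\{0,1\}^n$, the value $\rho_n$ remains the exact threshold for termination of every run of (IS), because the chain in Theorem 3.3(c) is still available. It also remains the threshold for solvability if a cost is allowed: take $g$ to be a large multiple of the distance to that chain.

With $g=0$ and $A$ affine, the whole cube behaves differently. The solution of the Komlós conjecture by Guo, Fang and Lu, in the form proved in [11], states that vectors of Euclidean norm at most $1$ have a signed sum of maximum norm at most $36$. By the rounding argument of [13], a solution of the variational inequality on $[0,1]^n$ can then be moved to a vertex of its smallest face while each $A_i$ changes by $O(L)$. Hence $\rho=\beta+O(L)$ suffices. We do not know whether this remains true on the whole cube for nonlinear Lipschitz fields with $g=0$.
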